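# Time-Delay Embeddings without Genericity: Four Coordinates Suffice for Every Analytic Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological tests of periodicity rely on the sliding windows of a signal tracing a faithful copy of its state space. Existing guarantees require a generic signal, a restricted waveform, or an embedding dimension that depends on the waveform. We remove these requirements for analytic signals.

First, for every nonconstant analytic signal on a compact interval and every sufficiently small delay, four delay coordinates give an embedded circle if the signal is periodic and an embedded arc otherwise. Three coordinates can fail at every delay. For a superposition of $d$ arbitrary analytic oscillations, $4^d$ coordinates embed the torus. For an observable polynomial flow, the number of coordinates is bounded in terms of the dimension, the degree and the length of a formula for the observable, in which each analytic function of one variable counts as one symbol.

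Second, for band-limited superpositions, $2d+2$ coordinates suffice at all delays outside a discrete set, whatever the bandwidth. This is optimal for every $d$.

Finally, we obtain a topological periodicity test that is consistent under non-vanishing noise, with no separation condition and no estimate of the period.

## 1 Introduction

A periodic time series is expected to produce a loop in delay coordinates, and a quasi-periodic one a torus. Persistent homology detects these shapes, and is therefore used to detect recurrence [8, 15]. This reasoning needs the delay map to be an embedding.

The theorems of Takens [19], Aeyels [1] and Sauer, Yorke and Casdagli [17] provide $2d+1$ coordinates for a $d$-dimensional state space, but only for generic systems or observables. Navarrete and Viswanath [12] likewise embed an open dense set of periodic signals in $\mathbb R^3$. An analyst, however, is given one signal and cannot perturb it.

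For a fixed signal, the known dimensions depend on the signal. Perea and Harer [15] use $2N+1$ coordinates for a trigonometric polynomial of degree $N$. Gakhar and Perea [8] use about one coordinate per Fourier mode. Xu et al. [20] give conditions under which some unspecified dimension works. For polynomial flows and polynomial observables, the estimates of [7, 13] give bounds that grow with the degree of the observable. Sontag [18] and Kukavica and Robinson [10] avoid such dependence by choosing all sampling times generically, which does not cover equally spaced windows.

Park, An, Kim and Kim [14] based their Topological Periodicity Test (TopPT) on a dichotomy for a fixed signal: the support is a circle or an interval. Their hypotheses make the phase curve $(f,f')$ simple and regular. By Hopf's Umlaufsatz, a periodic signal then has only one peak per period. They leave open partial recurrence, quasi-periodicity and the selection of the period. This raises the question of whether a single embedding dimension works for all waveforms.

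**Our contributions**

First, we show that for analytic signals it does, and that the least such dimension is four (Theorem 4.1). We extend the uniformity to superpositions and to general observables (Theorems 4.2 and 4.3). No fixed number of derivatives of the signal has this property, so the result cannot come from a bound on orders of vanishing. It comes from a bound on the number of real branches of a plane curve defined by arbitrary analytic functions of one variable. That bound uses Rolle's theorem along level curves, as in Khovanskii's theory [9], and the derivation–division method [16].

Second, for band-limited superpositions we remove the restriction to small delays and find the optimal dimension, $2d+2$ (Theorem 5.1). For periodic signals this replaces $2N+1$ by $4$. Within this class, giving up genericity costs exactly one coordinate.

Third, we give a version of TopPT that is consistent for every nonconstant analytic signal. It also recovers the number of independent frequencies of a superposition (Theorem 6.2).

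## 2 Preliminaries

### 2.1 Time-delay Embedding

The sliding window map with $m+1$ coordinates and delay $\tau>0$ is
$$SW_{m,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+m\tau)\big).$$
For a signal observed on $\mathbb T=[T_{\min},T_{\max}]$, its support is $M_{m,\tau}=SW_{m,\tau}f(\mathbb T)$.

Write $S^1=\mathbb R/2\pi\mathbb Z$. A quasi-periodic signal is $f(t)=F(t\omega)$, where $F:(S^1)^d\to\mathbb R$ and the entries of $\omega$ are linearly independent over $\mathbb Q$. For such a signal, $M_{m,\tau}$ denotes the closure of $SW_{m,\tau}f(\mathbb R)$. It is the image of the torus under
$$\Psi_{m,\tau}(\theta)=\big(F(\theta+j\tau\omega)\big)_{j=0}^m .$$
An embedding of a compact manifold means an injective immersion.

### 2.2 Persistence diagrams and reach

For compact $M\subset\mathbb R^{m+1}$, let $\mathcal P_j(M)$ be the degree-$j$ diagram of the Čech filtration, equivalently of the offsets of $M$. Stability gives $d_B(\mathcal P_j(M),\mathcal P_j(M'))\le d_H(M,M')$ [4]. A compact smooth submanifold, possibly with boundary, has positive reach. Its offsets of radius less than the reach deformation retract onto it [6].

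### 2.3 Analytic germs

Analytic always means real-analytic. We use three standard facts [5, 11].

**(F1)** Let $H(s,t)$ be a nonzero analytic germ at the origin. In a small punctured disc, its zero set consists of finitely many disjoint analytic arcs from the origin to the boundary, called *half-branches*. Along a half-branch, near the origin, any other analytic germ is constant or has nonvanishing derivative.

We write $Z(H)$ for the number of half-branches and $Z_+(H)$ for the number lying in $\{s>0\}$. We set $Z(0)=0$.

**(F2)** If $a$ is in the closure of a semianalytic set $E$, there is an analytic arc $\gamma$ with $\gamma(0)=a$ and $\gamma(s)\in E$ for small $s>0$.

**(F3)** A positive function on $(0,\varepsilon)$ that is first-order definable from restricted analytic functions is at least $\tau^\kappa$ for some $\kappa$ and all small $\tau$.

## 3 Assumptions and Signal Models

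**Assumption 3.1 (Analytic signal).** The function $f$ is nonconstant and analytic on an open interval containing $\mathbb T$.

We call $f$ *periodic on $\mathbb T$* if it extends to a periodic analytic function on $\mathbb R$ with least period $\Xi\le T_{\max}-T_{\min}$. Otherwise we call it *non-periodic on $\mathbb T$*. Unlike the classes of [14], these two classes are complementary.

**Assumption 3.2 (Superposition).** The signal is quasi-periodic with $F(\theta)=f_1(\theta_1)+\dots+f_d(\theta_d)$, where each $f_i$ is analytic with least period $2\pi$.

To allow other interactions between oscillators, we measure the length of a formula and ignore the shapes of the functions in it.

**Definition 3.3.** A function on an open subset of $\mathbb R^p$ has *complexity at most $n$* if, near each point, it is given by an expression with at most $n$ symbols. The symbols are coordinates, real constants, $+$, $\times$, and arbitrary analytic functions of one variable.

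Amplitude modulation $f_1(\theta_1)f_2(\theta_2)$, phase modulation $f_1(\theta_1+f_2(\theta_2))$ and a distorted mixture $g(f_1(\theta_1)+f_2(\theta_2))$ all have complexity at most $6$, for any analytic $f_1,f_2,g$.

## 4 Topology of Periodicity, non-Periodicity and Quasi-Periodicity

We begin with a single signal.

**Theorem 4.1 (Four coordinates).** Under Assumption 3.1, there is $W>0$ such that the following holds whenever $m+1\ge4$ and $0<m\tau\le W$.

(a) If $f$ is periodic on $\mathbb T$, then $SW_{m,\tau}f$ embeds the circle $\mathbb R/\Xi\mathbb Z$, with image $M_{m,\tau}$.

(b) If $f$ is non-periodic on $\mathbb T$, then $SW_{m,\tau}f$ embeds the interval $\mathbb T$.

In particular, the support has no branching, however often the phase curve meets itself. Next we consider several oscillations.

**Theorem 4.2 (Superpositions).** Under Assumption 3.2, there is $W>0$ such that $\Psi_{m,\tau}$ embeds $(S^1)^d$ whenever $m+1\ge4^d$ and $0<m\tau\le W$.

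The same uniformity holds for nonlinear flows.

**Theorem 4.3 (General observables).** For all $p,\delta,n$ there is an integer $C=C(p,\delta,n)$ with the following property. Let $\varphi_t$ be the flow of a polynomial vector field of degree at most $\delta$ on $\mathbb R^p$. Let $h$ have complexity at most $n$ near a compact set $K$. Then there is $W>0$ such that, for all $x,y\in K$ and $v\in\mathbb R^p$, each of the functions
$$t\mapsto h(\varphi_tx)-h(\varphi_ty),\qquad t\mapsto d(h\circ\varphi_t)_x\,v \tag{1}$$
either vanishes identically on $[0,W]$ or has fewer than $C$ zeros there.

Consequently, if $m+1\ge C$ and $0<m\tau\le W$, the map $x\mapsto(h(\varphi_{j\tau}x))_{j=0}^m$ embeds every observable compact invariant submanifold contained in $K$.

Here *observable* means that neither function in (1) is identically zero when $x\ne y$ and $v$ is a nonzero tangent vector. This condition is necessary for any delay map to be an embedding.

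Applied to a constant vector field, the theorem shows that $C(d,0,n)$ coordinates embed $(S^1)^d$ at all small delays, for every $F$ of complexity at most $n$ that is invariant under no nonzero translation. In all three theorems, the times $0,\tau,\dots,m\tau$ may be replaced by any $m+1$ distinct times in $[0,W]$.

**Corollary 4.4.** Fix $m$ as in Theorem 4.1 or 4.2. There is $\kappa>0$ such that, for all small $\tau$, the reach of $M_{m,\tau}$ is at least $\tau^\kappa$. Exactly $\beta_j$ points of $\mathcal P_j(M_{m,\tau})$ are born before $\tau^\kappa$, and each has the form $(0,D)$ with $D\ge\tau^\kappa$. Here $\beta_j$ is the Betti number of the circle, interval or torus, so $\beta_1$ is $1$, $0$ or $d$, respectively.

The following examples mark the limits of these results.

**Proposition 4.5.**

(a) For $f(t)=\cos2t+\cos3t$, three coordinates fail to embed $S^1$ at every delay.

(b) For every $m$, there is a trigonometric polynomial of least period $2\pi$ for which $(f,f',\dots,f^{(m)})$ is not injective on $S^1$.

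(c) For every $m$ and every rationally independent $\omega\in\mathbb R^2$, there is an analytic $F$ on $(S^1)^2$, invariant under no nonzero translation, for which $\Psi_{m,\tau}$ is non-injective at all small delays.

Thus four is optimal in Theorem 4.1, and the dependence on $n$ in Theorem 4.3 cannot be dropped. Analyticity cannot be weakened to smoothness, because a smooth signal may be constant on an interval.

## 5 Optimal Dimension for Band-Limited Signals

For trigonometric polynomials the delay need not be small. A set of delays is called *discrete* if its intersection with every bounded interval is finite.

**Theorem 5.1.** Suppose Assumption 3.2 holds and each $f_i$ is a real trigonometric polynomial, of any degree. If $m+1\ge2d+2$, then $\Psi_{m,\tau}$ is an embedding for all $\tau$ outside a discrete set.

The bound is optimal. For every $d$ and every rationally independent $\omega$, there is such a signal for which $2d+1$ coordinates fail at all small delays.

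For $d=1$, four coordinates therefore embed every nonconstant trigonometric polynomial, with finitely many exceptional delays per period. The method also applies to signals with cross terms, such as the Fourier truncations used in [8].

**Theorem 5.2.** Let $F$ be a real trigonometric polynomial on $(S^1)^d$ with spectrum in $\{-N,\dots,N\}^d$, where $N\ge2$. Suppose its coefficients are nonzero at the corners of this box and at the points of the box at distance one from a corner. If $m+1\ge2(d+1)^2$, then $\Psi_{m,\tau}$ is an embedding for all $\tau$ outside a discrete set.

For comparison, the number of Fourier modes here can be $(2N+1)^d$.

## 6 A Consistent Topological Periodicity Test

Since one dimension works at all small delays, the embedding parameters can be chosen without knowing the waveform or the period. Suppose we observe
$$Y_i=f(i/n)+\xi_{n,i},\qquad 0\le i/n\le L_n+1 .$$
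For each $n$, the errors are independent, centered and sub-Gaussian with a fixed, unknown parameter.

**Definition 6.1.** Let $\hat f_n(t)$ be the average of the $Y_i$ with $i/n\in[t,t+n^{-1/3}]$. Set
$$\tau_n=1/\log n,\qquad r_n=e^{-\sqrt{\log n}},\qquad \hat X_n=\{SW_{m,\tau_n}\hat f_n(i/n):0\le i/n\le L_n\}.$$
Let $\hat\beta_n$ be the number of points $(b,D)\in\mathcal P_1(\hat X_n)$ with $b\le r_n$ and $D-b>2r_n$.

This is the rejection region of TopPT [14], with a deterministic radius.

**Theorem 6.2.** In each of the following settings, the conclusion holds almost surely for all large $n$.

(a) Let $L_n=L$ and $m=3$, and let $f$ be nonconstant and analytic near $[0,L+1]$. Then $\hat\beta_n=1$ if $f$ is periodic on $[0,L]$, and $\hat\beta_n=0$ otherwise.

(b) Let $L_n=n$, let Assumption 3.2 hold, and fix $m$ with $m+1\ge4^d$. Suppose $|\langle k,\omega\rangle|\ge c|k|^{-e}$ for some $c,e>0$ and all nonzero $k\in\mathbb Z^d$, as is true for almost every $\omega$. Then $\hat\beta_n=d$.

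The guarantee holds for each signal and is not uniform over signals. No test can be uniformly consistent in (a), because $f(t)+\varepsilon t$ is non-periodic and arbitrarily close to a periodic $f$.

## 7 Concluding Remarks

For analytic signals, the number of delay coordinates is controlled by how the oscillations are combined, and their waveforms play no role. The waveforms do affect the window length $W$ and the reach exponent $\kappa$, for which we give no effective bounds. Small delays also shrink the reach, so longer windows may be preferable at a finite sample size.

Three questions remain open. The optimal dimension in Theorem 4.2 lies between $2d+2$ and $4^d$, and we determine it only for $d=1$. We do not know whether Theorem 5.1 holds for arbitrary analytic periodic signals, or for all trigonometric polynomials on a torus with no translation symmetry. Finally, Theorem 4.3 allows arbitrary analytic functions in the observable but not in the vector field.

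## Appendix A. Counting Half-Branches

All germs in this appendix are analytic germs at the origin. We first reduce the counting of zeros in a family to a question in the plane.

**Lemma A.1.** Let $G(x,t)$ be analytic near $K\times\{0\}$, with $K\subset\mathbb R^p$ compact. Suppose that, for every analytic arc $x(s)$ with $x(0)\in K$, the germ $H(s,t)=G(x(s),t)$ is zero or satisfies $Z_+(H)<C$. Then there is $W>0$ such that, for every $x\in K$, the function $G(x,\cdot)$ vanishes identically on $[0,W]$ or has fewer than $C$ zeros there.

*Proof.* Suppose no $W$ works. By compactness, a point $(x_0,0,\dots,0)$ with $x_0\in K$ lies in the closure of the semianalytic set
$$\{(x,t_0,\dots,t_C):\ G(x,t_0)\ne0,\ \ t_1<\dots<t_C,\ \ G(x,t_l)=0\text{ for }1\le l\le C\}.$$
Take an arc $(x(s),t_0(s),\dots,t_C(s))$ as in (F2). The germ $H$ is nonzero, since $H(s,t_0(s))\neq0$ for small $s>0$. It has $C$ distinct half-branches $t=t_l(s)$ in $\{s>0\}$, a contradiction. ∎

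For a germ $w$, put $D_w=(\partial_tw)\,\partial_s-(\partial_sw)\,\partial_t$. This derivation annihilates every analytic function of $w$.

**Lemma A.2 (Rolle's theorem in a sector).** Let $H,B,w$ be nonzero germs with $w(0)=0$, and put
$$H^*=B\,D_wH-H\,D_wB .$$
Let $S$ be an open sector bounded by two distinct half-branches $\Gamma_1,\Gamma_2$ of $H$ and containing no zero of $H$. Suppose $wB$ has no zero on $S\cup\Gamma_1\cup\Gamma_2$. Then $H^*\neq0$, and $H^*$ has a half-branch in $S$.

*Proof.* Work in a small closed disc. We may assume $w>0$ on $\overline S\setminus\{0\}$. Choose a regular value $c>0$ of $w$ that is smaller than the minimum of $w$ on the circular side of $\overline S$.

By (F1), $w$ increases from $0$ with nonzero derivative along each $\Gamma_i$. Hence $\{w=c\}\cap\overline S$ is a compact one-dimensional manifold with exactly two boundary points, one on each $\Gamma_i$. It therefore contains an arc joining these points through $S$.

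The function $H/B$ vanishes at both ends of this arc and nowhere between them. Its derivative along the arc is $H^*$ times a nonvanishing factor. So $H^*$ takes both zero and nonzero values in the interior of the arc. The disc can be arbitrarily small, so $H^*\ne0$ and its zeros in $S$ accumulate at the origin. Now apply (F1). ∎

**Proposition A.3 (Sums of translates).** Let $g_i,c_i,x_i$ be germs in one variable with $x_i(0)=0$. Suppose that
$$H(s,t)=\sum_{i=1}^k c_i(s)\,g_i(t+x_i(s))$$
is nonzero. Then $Z_+(H)\le2^{k+1}-3$. If the $c_i$ are constants, then $Z_+(H)\le2^k-1$.

*Proof.* A *step of index $i$* is the operation $H\mapsto H^*$ of Lemma A.2 with $w=t+x_i(s)$ and $B=c(s)$, for some nonzero germ $c$. Thus
$$D_w=\partial_s-x_i'(s)\partial_t,\qquad H^*=c\,D_wH-c'H .$$

We first determine the effect of one step on any nonzero germ $H$. Suppose $H^*\ne0$. The curve $w=0$ divides $\{s>0\}$ into two parts, and $wB$ has no zero in either. If one part contains $a$ half-branches of $H$, it contains at least $a-1$ of $H^*$, by Lemma A.2. If the dividing curve is a half-branch of $H$, it is also one of $H^*$, because $D_w$ is tangent to it. Hence
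$$Z_+(H)\le Z_+(H^*)+2 .$$
Suppose instead that $H^*=0$. In the coordinates $(s,w)$, the quotient $H/c$ is then independent of $s$ for small $s>0$. So $H=c(s)A(w)$ with $A$ a nonzero germ, and $Z_+(H)\le1$.

It follows that if at most $N$ steps take $H$ to zero, then $Z_+(H)\le2N-1$.

It remains to count steps. Say that a germ has *type $(k,r)$* if it can be written as
$$\sum_{i\le k}\ \sum_{0\le b<r}c_{ib}(s)\,g_i^{(b)}(t+x_i(s))$$
for some germs $g_i,c_{ib}$. Apply a step of index $k$, taking for $c$ a nonzero coefficient $c_{kb}$. This removes the corresponding term and creates no new term of index $k$. It raises the highest derivative of each other $g_i$ by at most one. Thus at most $r$ steps turn type $(k,r)$ into type $(k-1,2r)$.

Starting from type $(k,1)$, we reach zero in at most $1+2+\dots+2^{k-1}=2^k-1$ steps. This gives the first bound.

If the $c_i$ are constants, one step of index $k$ with $c=1$ gives
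$$\sum_{i<k}c_i\,(x_i'-x_k')\,g_i'(t+x_i),$$
which has type $(k-1,1)$. So $2^{k-1}$ steps suffice in total, which gives the second bound. ∎

**Proposition A.4 (General expressions).** Let $X(s,t)$ be an $\mathbb R^p$-valued germ with $\partial_tX=V(X)$, where $V$ is polynomial of degree at most $\delta$. Let $G$ have complexity at most $n$ near $X(0,0)$. Then $Z(G\circ X)$ is bounded by a function of $p,\delta,n$ alone.

*Proof.* List the occurrences of one-variable functions in an expression for $G$, with inner ones before outer ones. Evaluate their arguments at $X$ and subtract the values at the origin. This gives germs $w_1,\dots,w_k$ vanishing at the origin, with $k\le n$. If some $w_i$ is zero, replace that occurrence by a constant and omit it.

Let $R_0$ be the ring generated by all germs $c(s)$ and all derivatives $\partial_s^aX_j$. Let $R_i$ be generated by $R_{i-1}$ and all $A(w_i)$, where $A$ ranges over germs in one variable.

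The *size* of an element of $R_i$ is the least length of an expression for it in these generators, using $+$ and $\times$. The generator $\partial_s^aX_j$ has length $a+1$, and every other symbol has length one. The elements $w_i\in R_{i-1}$ and $G\circ X\in R_k$ have size at most $n+2$.

Below, *bounded* means bounded in terms of $p,\delta,n,r$. The chain rule and the equation $\partial_tX=V(X)$ show, by induction on $i$, that the first partial derivatives of an element of $R_i$ of size at most $r$ lie in $R_i$ and have bounded size.

We prove by induction on $i$ that, for every $r$, the number $Z(H)$ is bounded over all $H\in R_i$ of size at most $r$.

*The case $i=0$.* We use the ideal chain argument of [13]. The germ $H$ is a polynomial of degree at most $r$ in the $\partial_s^aX_j$, $a\le r$, with coefficients depending only on $s$. Collect these derivatives, these coefficients and the coefficients of $V$ in a vector $Y$. Then
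$$\partial_tY=\mathcal V(Y),\qquad H=P(Y),$$
where the polynomial vector field $\mathcal V$ and the polynomial $P$ depend only on $p,\delta,r$.

By Hilbert's basis theorem, there is $N=N(p,\delta,r)$ such that the Lie derivative $\mathcal V^NP$ belongs to the ideal $(P,\mathcal VP,\dots,\mathcal V^{N-1}P)$. Therefore
$$\partial_t^NH=\sum_{l<N}q_l(s,t)\,\partial_t^lH$$
with analytic $q_l$.

If $H\ne0$, write $H=s^eH_0$ with $H_0(0,\cdot)\not\equiv0$. The germ $H_0$ satisfies the same equation. By uniqueness for linear differential equations, $H_0(0,\cdot)$ vanishes to order less than $N$ at $0$. By Weierstrass preparation, $H_0$ has at most $N-1$ half-branches on each side of $s=0$. Hence $Z(H)\le2N$.

*The inductive step.* Put $w=w_i$. Expanding products gives
$$H=\sum_{l=1}^LA_l(w)B_l,\qquad B_l\in R_{i-1},$$
where $L$ and the sizes of the $B_l$ are bounded. We use a second induction on $L$, for all bounds on the sizes of the $B_l$ at once. The case $L=0$ is trivial.

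We may assume that $H$ and $B=B_L$ are nonzero. Since $D_w$ annihilates each $A_l(w)$,
$$H^*=\sum_{l<L}A_l(w)\,\big(B\,D_wB_l-B_l\,D_wB\big).$$
This sum has fewer terms, and its coefficients lie in $R_{i-1}$ and have bounded size. So $Z(H^*)$ is bounded. By the induction on $i$, so are $Z(w)$ and $Z(B)$.

If $Z(H)\ge2$, the half-branches of $H$ cut a small disc into $Z(H)$ sectors. Each half-branch of $wB$ lies in the closure of at most two of them. Lemma A.2 applies to each remaining sector. In all cases,
$$Z(H)\le1+2Z(w)+2Z(B)+Z(H^*).$$
This completes both inductions. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 4.1.** Let $G(x,y,t)=f(x+t)-f(y+t)$ and $K=\mathbb T\times\mathbb T$. Along any analytic arc in $(x,y)$, this is a sum of two translates with constant coefficients. By Proposition A.3, Lemma A.1 applies with $C=4$.

Suppose $x<y$ have the same window. Then $f(x+t)=f(y+t)$ on $[0,W]$. By analytic continuation, $f(t+y-x)=f(t)$ wherever both sides are defined. So $f$ extends to an analytic function on $\mathbb R$ with period $y-x$. Thus $f$ is periodic on $\mathbb T$, and $y-x$ is a multiple of $\Xi$. This proves both injectivity statements.

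The derivative $f'$ has finitely many zeros in a compact neighborhood of $\mathbb T$. After decreasing $W$, no window contains two of them, so the map is an immersion. In case (a), $\mathbb T$ covers a full period, so $M_{m,\tau}$ is the whole embedded circle. ∎

**Lemma B.1.** Let $F$ be analytic on $(S^1)^d$ and invariant under no nonzero translation. If $F(\theta+t\omega)=F(\theta'+t\omega)$ on an interval of $t$, then $\theta=\theta'$. If $v\cdot\nabla F(\theta+t\omega)=0$ on an interval, then $v=0$.

*Proof.* Each identity extends to all $t$ by analyticity, and then to the whole torus by density of the orbit. The first makes $F$ invariant under $\theta'-\theta$. The second makes it invariant under all real multiples of $v$. ∎

**Proof of Theorem 4.2.** If a translation by $a$ preserves $F$, then each $f_i(\cdot+a_i)-f_i$ is constant. This constant is zero because its mean is zero, so $a=0$. Thus Lemma B.1 applies.

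Along an analytic arc $\theta(s)$, we have $f_i(\theta_i(s)+\omega_it)=g_i(t+x_i(s))$, where
$$g_i(u)=f_i(\theta_i(0)+\omega_iu),\qquad x_i(s)=\frac{\theta_i(s)-\theta_i(0)}{\omega_i}.$$
So along arcs, $F(\theta+t\omega)-F(\theta'+t\omega)$ is a sum of $2d$ translates with constant coefficients. Similarly, $v\cdot\nabla F(\theta+t\omega)$ is a sum of $d$ translates with coefficients $v_i(s)$.

Proposition A.3 gives the bounds $4^d-1$ and $2^{d+1}-3$, both less than $4^d$. Apply Lemma A.1 with $C=4^d$, for $\theta,\theta'\in[0,2\pi]^d$ and $|v|=1$. Lemma B.1 then gives injectivity and immersivity. ∎

**Proof of Theorem 4.3.** Let $V$ be the vector field. The functions in (1) are the observables $h(x)-h(y)$ and $\nabla h(x)\cdot v$, evaluated along the flows of
$$(V(x),V(y))\qquad\text{and}\qquad(V(x),DV(x)v).$$
These are polynomial fields of degree at most $\delta$ on $\mathbb R^{2p}$. By the chain rule, both observables have complexity bounded in terms of $p$ and $n$.

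Proposition A.4 bounds the number of half-branches along every analytic arc of initial conditions. Apply Lemma A.1 on $K\times K$ and on $K\times\{|v|=1\}$ to obtain $C$ and $W$.

On a compact invariant submanifold, the functions in (1) are analytic on all of $\mathbb R$. If one vanishes at $m+1\ge C$ times in $[0,W]$, it vanishes identically. Observability then gives the embedding. For the torus, take $V=\omega$ and $K=[0,2\pi]^d$, and use Lemma B.1. ∎

**Proof of Corollary 4.4.** For small $\tau$, the support is a compact smooth submanifold and so has positive reach. The reach is the infimum of the distances to $M_{m,\tau}$ of points with two nearest points in $M_{m,\tau}$. Hence $\tau\mapsto\min\{1,\operatorname{reach}(M_{m,\tau})\}$ is definable from restricted analytic functions, and (F3) gives the lower bound. Below the reach, all inclusions between the support and its offsets are homotopy equivalences. This gives the statement about diagrams. ∎

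**Proof of Proposition 4.5.** (a) We have
$$f(x+\tau)-f(x-\tau)=-2(\sin2\tau\sin2x+\sin3\tau\sin3x).$$
This function is orthogonal to $\sin x$ on $(0,\pi)$, so it vanishes at some $x\in(0,\pi)$. Since $f$ is even, the three-point windows centered at the distinct points $x,-x\in S^1$ coincide.

(b) Take $f(t)=(2+\cos t)\sin^{m+1}t$. Its least period is $2\pi$, and it vanishes to order $m+1$ at both $0$ and $\pi$.

(c) Choose a vector $e$ independent of $\omega$, a small $c>0$ and a small vector $a\ne0$. Consider the ellipses
$$E_j=\{jc(\sin u)\,\omega+c(1-\cos u)\,e:u\in\mathbb R\},\qquad 1\le j\le m+1,$$
and their translates $E_j+a$. We may assume that all of them lie in a disc of radius $1/2$ in the torus.

A closed analytic submanifold of Euclidean space is the zero set of a global analytic function [3]. Viewing the torus in $\mathbb R^4$ and taking a product, we obtain an analytic $F$ whose zero set is exactly the union of these ellipses. Every translation preserving $F$ has length at most $1$. These translations form a group, so the group is trivial.

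For $0<\tau\le c$, write $\tau=c\sin u$ and put $\theta=\tau\omega+c(1-\cos u)e$. Then $\theta+j\tau\omega\in E_{j+1}$ for $0\le j\le m$. Hence $\Psi_{m,\tau}(\theta)=\Psi_{m,\tau}(\theta+a)=0$. ∎

## Appendix C. Proofs for Section 5

We use the Newton polygon method over a valued field.

### C.1 Reduction to counting lines

Regard $F$ as a Laurent polynomial $\sum_kc_kz^k$, where $z=e^{\mathrm i\theta}$. Let $\mathbb K\supset\mathbb C$ be an algebraically closed field. Call $q\in(\mathbb K^*)^d$ *bad* if
$$\sum_kb_kq^{jk}=0\qquad(0\le j\le m) \tag{2}$$
for coefficients of one of the following two forms:

- **(I)** $b_k=c_k(z^k-w^k)$, with $z\ne w$ in $(\mathbb K^*)^d$;
- **(II)** $b_k=c_k\langle k,v\rangle z^k$, with $z\in(\mathbb K^*)^d$ and $0\ne v\in\mathbb K^d$.

In both theorems the spectrum generates $\mathbb Z^d$, so the $b_k$ are not all zero. If $\Psi_{m,\tau}$ is not an embedding, then $e^{\mathrm i\tau\omega}$ is bad over $\mathbb C$.

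By quantifier elimination for algebraically closed fields, badness is a Boolean combination of finitely many equations $P_l(q)=0$. The $P_l$ are nonzero complex polynomials that do not depend on $\mathbb K$.

Suppose that some $q$ with coordinates algebraically independent over $\mathbb C$ is not bad. Then every bad point satisfies $P(q)=0$, where $P=\prod_lP_l$. The function $\tau\mapsto P(e^{\mathrm i\tau\omega})$ is entire, and it is nonzero because its frequencies are distinct. Its zeros form a discrete set. It therefore suffices to exhibit one such $q$.

Let $\mathbb K$ be the field of Hahn series in $x$ with complex coefficients and real exponents. It is algebraically closed, and its valuation $\nu$ is the least exponent. Put $q_i=x^{\gamma_i}$, where the $\gamma_i>0$ are linearly independent over $\mathbb Q$. The $q_i$ are then algebraically independent over $\mathbb C$.

Suppose (2) holds. For $b_k\ne0$, define
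$$\ell_k(y)=\nu(b_k)+y\langle k,\gamma\rangle,\qquad E(y)=\min_k\ell_k(y).$$
These lines have distinct slopes. In a vanishing sum, the least valuation occurs at least twice. So the concave function $E$ has a corner at each of $0,\dots,m$.

Call a line *active at $j\in\{0,\dots,m\}$* if it equals $E$ on a one-sided neighborhood of $j$. We have shown that
$$\text{if $q$ is bad, then at least $m+2$ lines are active.} \tag{3}$$

### C.2 Proof of Theorem 5.1

It suffices to treat $m=2d+1$. Let $N$ bound the degrees of the $f_i$, and choose $\gamma$ with
$$\gamma_i>4Nm\,\gamma_{i+1}\qquad(1\le i<d).$$
We show that at most $2d+2$ lines are active, which contradicts (3).

The nonzero frequencies have the form $k=ne_i$, and we call the corresponding lines *component $i$*. The spectrum of $f_i$ is symmetric under $n\mapsto-n$, because $f_i$ is real.

In case (II), the lines of component $i$ are $\nu(v_i)+n(\nu(z_i)+y\gamma_i)$. They pass through a common point, so at most two are active. The total is at most $2d$.

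In case (I), a component with $z_i=w_i$ has no lines. For any other component, put $\zeta=w_i/z_i$ and $y_i=-\nu(z_iw_i)/(2\gamma_i)$. Its lines are
$$\ell_{i,n}(y)=\rho_i(n)+n\gamma_i(y-y_i),\qquad \rho_i(n)=\nu(1-\zeta^n)-\tfrac n2\nu(\zeta).$$
The function $\rho_i$ is even. Hence
$$\min\{\ell_{i,n}(y),\ell_{i,-n}(y)\}=\rho_i(n)-|n|\gamma_i|y-y_i|. \tag{4}$$

If $\nu(\zeta)\ne0$, then $\rho_i(n)=-|n\,\nu(\zeta)|/2$. By (4), only the two lines with the largest $|n|$ can be active.

If $\nu(\zeta)=0$, then $\rho_i(n)=0$ unless the constant term of $\zeta$ is a root of unity whose order $e$ divides $n$. In that event $(1-\zeta^n)=(1-\zeta^e)u$, where $u$ has valuation zero and constant term $n/e$. So $\rho_i(n)=\nu(1-\zeta^e)\in(0,\infty]$, independently of $n$. Thus $\rho_i$ takes at most one value other than $0$. By (4), for each value only the two lines with the largest $|n|$ can be active.

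Every component therefore has at most four active lines. Call a component *large* if it has at least three. A large component has active lines with slopes of both signs, and it has an active line with $\rho_i(n)=0$. It remains to show that at most one component is large.

Suppose that $i<i'$ are both large. A line of component $i'$ with positive slope can be active only at $j\le y_{i'}$. One with negative slope can be active only at $j\ge y_{i'}$. Therefore $y_{i'}\in[0,m]$.

A line of component $i'$ with $\rho_{i'}(n)=0$ is active at some $j_0$, which gives $E(j_0)\ge-Nm\gamma_{i'}$. Every line of this component is at least $E(j_0)$ at $j_0$, and so is at least $-2Nm\gamma_{i'}$ on $[0,m]$. Only two lines are active at any one integer, so component $i'$ has active lines at two distinct integers $j_1,j_2$. Hence
$$\min\{E(j_1),E(j_2)\}\ge-2Nm\gamma_{i'}.$$

On the other hand, component $i$ has a frequency with $\rho_i(n)=0$. By (4), $E(y)\le-\gamma_i|y-y_i|$ for all $y$. One of $j_1,j_2$ is at distance at least $1/2$ from $y_i$, so
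$$\min\{E(j_1),E(j_2)\}\le-\gamma_i/2 .$$
This contradicts the choice of $\gamma$. Thus at most $2(d-1)+4=2d+2$ lines are active.

*Optimality.* Take $F(\theta)=\sum_i(\cos2\theta_i+\eta\cos3\theta_i)$. Write
$$F(\theta+t\omega)-F(\theta-t\omega)=t\,Q(t^2;\theta,\eta),$$
with $Q$ analytic. For $1\le r\le d$, let $\Phi_r(\theta,\eta,\tau)$ be the divided difference of $Q(\cdot\,;\theta,\eta)$ at $\tau^2,(2\tau)^2,\dots,(r\tau)^2$. It extends analytically to $\tau=0$, where it equals the Taylor coefficient of order $r-1$. In particular,
$$\Phi_r(\theta,0,0)=a_r\sum_i\omega_i^{2r-1}\sin2\theta_i,\qquad a_r\ne0 .$$

These $d$ functions vanish at $\theta^*=(\pi/2,\dots,\pi/2)$. Their Jacobian there is a rescaled Vandermonde matrix in the distinct nonzero numbers $\omega_i^2$, so it is invertible. By the implicit function theorem, the $\Phi_r$ have a common zero $\theta$ near $\theta^*$ for all small $\eta$ and $\tau$.

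Fix a small $\eta\ne0$, so that each summand has least period $2\pi$. At the common zero, $F(\theta+j\tau\omega)=F(\theta-j\tau\omega)$ for $|j|\le d$. Since $F$ is even, the windows with $2d+1$ coordinates centered at the distinct points $\theta$ and $-\theta$ coincide. ∎

### C.3 Proof of Theorem 5.2

By (3), it suffices to show that at most $2(d+1)^2$ lines are active. Put $\alpha=(\nu(z_1),\dots,\nu(z_d))$. Then
$$\ell_k(y)=\langle k,\alpha+y\gamma\rangle+\rho(k),$$
where $\rho(k)=\nu(1-(w/z)^k)$ in case (I) and $\rho(k)=\nu(\langle k,v\rangle)$ in case (II).

Let $\ell_k$ be active. In case (I), assume first that $\nu((w/z)^k)\ge0$, so that $\rho(k)\ge0$. In both cases,
$$\Lambda=\{l\in\mathbb Z^d:\rho(l)>\rho(k)\}$$
is then a subgroup that does not contain $k$.

Choose $y$ at which $\ell_k$ is the unique lowest line and no coordinate of $\alpha+y\gamma$ vanishes. Let $k^0$ be the corner of the box minimizing $\langle\cdot\,,\alpha+y\gamma\rangle$. For each coordinate $i$ in which $k$ differs from $k^0$, let $k^i$ be the neighbor of $k^0$ in the box in direction $i$.

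The linear form is no larger at $k^0$ and at these $k^i$ than at $k$. Moreover, $k$ is an integer combination of these points, so one of them lies outside $\Lambda$. That point is in the spectrum, and its line is no higher than $\ell_k$ at $y$. It must therefore be $k$ itself.

As $y$ varies, $\alpha+y\gamma$ visits at most $d+1$ open orthants. Each contributes one corner and $d$ neighbors, so there are at most $(d+1)^2$ such $k$. In case (I), exchanging $z$ and $w$ gives the same bound for the active lines with $\nu((w/z)^k)<0$. ∎

## Appendix D. Proof for Section 6

**Proof of Theorem 6.2.** In both settings, $f$ is Lipschitz on the observed range, with a constant independent of $n$. So the bias of $\hat f_n$ is $O(n^{-1/3})$.

Each average involves at least $n^{2/3}/2$ errors. Its noise therefore exceeds $n^{-1/4}$ in absolute value with probability at most $2\exp(-c'n^{1/6})$, for some $c'>0$. The cloud $\hat X_n$ uses $O(n^2)$ averages. By a union bound and the Borel–Cantelli lemma, almost surely every coordinate of $\hat X_n$ has error $O(n^{-1/4})$.

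In (a), the points $i/n$ are $1/n$-dense in $[0,L]$. In (b), the Diophantine condition implies that $\{t\omega:0\le t\le n\}$ is $O(n^{-a})$-dense in the torus for some $a>0$ [2]. The window maps are Lipschitz uniformly in $\tau$. So in both settings, almost surely,
$$d_H(\hat X_n,M_{m,\tau_n})=O(n^{-a'})$$
for some $a'>0$. With $\kappa$ from Corollary 4.4, it follows that for all large $n$,
$$d_B\big(\mathcal P_1(\hat X_n),\mathcal P_1(M_{m,\tau_n})\big)<r_n,\qquad \tau_n^\kappa>4r_n .$$

We finish with the matching argument of [14]. Take a matching that moves points by less than $r_n$. A point counted by $\hat\beta_n$ cannot be matched to the diagonal, and its partner is born before $2r_n$. The partner is therefore one of the $\beta_1$ points of Corollary 4.4.

Conversely, each of those points is $(0,D)$ with $D>4r_n$. It is matched to a point with birth at most $r_n$ and persistence greater than $2r_n$, which is counted by $\hat\beta_n$. Hence $\hat\beta_n=\beta_1$. ∎
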